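# DISAGREEMENT HAS A SPECTRUM: THE PRICE OF ONLINE CONSENSUS UNDER PERSISTENT CORRUPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sources that are corrupted throughout a stream leave a record, but an aggregator must answer before the record is complete. We ask how well it can track the average of the honest sources, without labels or feedback, when a fixed set of at most $f<M/2$ of $M$ sources reports arbitrarily. Let $\kappa=f/(M-2f)$, and let $\sigma^2$ be a known bound on the top eigenvalue of the covariance of the honest report histories. With the whole stream in hand, the optimal worst-case total squared error is exactly $\kappa\sigma^2$. We give a deterministic online rule, solving one convex program per example, whose total squared error is at most $2\kappa\sigma^2$ on streams of any length. The factor 2 is optimal as $f/M\to0$, for large pools and long streams. For $(\varepsilon,\delta)$-stable data with $\varepsilon=f/M\le1/48$ and known $\delta$, a second polynomial-time rule has Euclidean error $O(\delta)$. This removes the factor $\log T$, where $T$ is the stream length, from the online robust mean estimation bound of Kane, Diakonikolas, Xiao and Liu. On a label hierarchy, backing off on the first estimate respects the honest majority and retains every statement with honest support above $\frac12+2\gamma$, on all but $2\kappa\sigma^2/\gamma^2$ examples.

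## 1 INTRODUCTION

A poisoned model stays in its ensemble, and a dishonest annotator keeps annotating. An aggregator that meets the same sources on every example should be able to learn which of them to discount. The difficulty is that the corrupted sources also decide what it gets to learn from.

Anonymous (2026) make this tension precise for labels in a hierarchy. They call an output *safe* if it asserts only what a strict majority of the honest sources supports. They identify the finest safe rule, show that corruption can silence it completely once $f\ge M/3$, and prove that memory does not help if safety is required on every example (their Proposition 7). In their experiments a learned reliability model can beat the safe rule against a naive attacker, but it can also be steered by one who chooses when to lie. This leaves a question. Can reliability be learned on the fly, with a guarantee against every attacker, if a controlled number of exceptions is allowed?

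With hindsight, robust statistics gives an answer. Treat the history of each source as one long vector and estimate the mean of the honest vectors. The error is then governed by the top eigenvalue of their covariance, which can be about $M$ times smaller than the trace, the total honest disagreement. Thus disagreement has a spectrum, and an attacker can hide only behind its largest component.

Answering on arrival is harder. Rerunning an offline estimator on each prefix uses only the last block of each run, and each run may put all its error in that block. The best general result we know loses a factor $\log T$ in Euclidean error on $T$ examples (Kane et al., 2024). We remove this loss and identify the constant that replaces it. Our contributions:

- **An online rule with no loss in the horizon** (Theorem 1). For every $f<M/2$, given a bound $\sigma^2$ on the honest top eigenvalue, the total squared error is at most $2\kappa\sigma^2$. Without such a bound, a larger constant suffices. No probabilistic assumption is made.
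- **The price of answering on arrival** (Theorem 2). The offline optimum is exactly $\kappa\sigma^2$. For large pools and long streams, the online optimum is asymptotically twice that as $f/M\to0$.
- **Stable sources** (Theorem 3). For $(\varepsilon,\delta)$-stable data with $\varepsilon\le1/48$ and known $\delta$, a polynomial-time online rule has error $O(\delta)$, the offline order.
- **Consensus beyond one third** (Corollary 1, Propositions 1 and 2). For every $f<M/2$, we bound the number of unsafe or needlessly coarse outputs by the honest top eigenvalue. For small margins the bound is tight up to a constant, and for large pools memoryless rules cannot meet it.

## 2 RELATED WORK

**Robust mean estimation, offline.** Efficient high-dimensional estimators originate with Diakonikolas et al. (2016) and Lai et al. (2016). Steinhardt et al. (2018) and Diakonikolas & Kane (2023) treat the deterministic conditions under which they work. For bounded covariance, Zhu et al. (2022) reach breakdown point $\frac12$, and Chen et al. (2025) obtain the optimal order $\sqrt\kappa\,\sigma$ by sum-of-squares. Gupta et al. (2024) study leading constants when the adversary may also delete honest data. The two-point lower bound in Theorem 2(i) is standard.

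**Robust mean estimation, online.** The closest work is Kane et al. (2024), who introduced the model in which a fixed set of sensors is corrupted and coordinates arrive over time. They obtain error $O(\delta\log T)$ efficiently for stable data. They obtain error independent of $T$ by inefficient algorithms under further assumptions, notably a product distribution. Their results leave open whether the dependence on $T$ can be removed in general, or efficiently. Theorem 3 does both. We borrow from them the idea of carrying filter weights from one round to the next.

**Aggregation with and without memory.** The quorum rules of Anonymous (2026) and robust federated inference (Dhasade et al., 2026) treat each test example separately. Backing off to an ancestor with enough mass is the climbing rule of Goren et al. (2024). Reliability models (Dawid & Skene, 1979) and their adversarial versions (Steinhardt et al., 2016; Ma & Olshevsky, 2020) use a batch of examples and a model of the honest workers. History also helps in Byzantine optimization (Alistarh et al., 2018; Karimireddy et al., 2021), where the goal is convergence of the iterates.

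**Techniques.** Optimizing a difference between accumulated error and a penalty is the idea behind $H^\infty$ filtering (Hassibi et al., 1996). Potentials with a concavity property are central to the Burkholder method (Foster et al., 2018). Lemma 1 uses the contraction coefficient of Dobrushin (1956). Lemma 2 uses curvature restricted to sparse directions, as in Loh & Wainwright (2015). Cheng et al. (2020) showed that stationary points suffice for offline robust estimation.

## 3 SETTING

**Sources, streams and corruption.** We assume the following throughout.

**(A1)** On example $t=1,2,\dots$, each source $i\in[M]$ reports a vector $x_{i,t}\in\mathbb R^d$. A superscript denotes a history, as in $x_i^t=(x_{i,1},\dots,x_{i,t})\in\mathbb R^{dt}$.

**(A2)** An unknown set $Z$ of at most $f$ sources, with $1\le f<M/2$, is corrupted on the whole stream. Put
$$n=M-f,\qquad \kappa=\frac f{M-2f},\qquad\text{so that}\quad 1+\kappa=\frac1{1-f/n},\quad (1+\kappa)\frac fn=\kappa .$$
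A set $H\subseteq[M]$ is *admissible* if $|H|\ge n$, that is, if it could be the honest set.

**(A3)** A rule knows $f$ and which source sent each report, and receives no feedback. An *online* rule outputs $\hat\mu_t\in\mathbb R^d$ after seeing examples $1,\dots,t$. An *offline* rule first sees all $T$ examples.

For a probability vector $w$ on $[M]$, let $m_t(w)$ and $\operatorname{Cov}_t(w)$ be the mean and covariance of $x_i^t$ when $i\sim w$. With $u_H$ uniform on $H$, define
$$\lambda_t(H)=\|\operatorname{Cov}_t(u_H)\|,\qquad \operatorname{Err}_t(H)=\|\hat\mu^t-m_t(u_H)\|^2 .$$
Norms are Euclidean for vectors and spectral for matrices. Thus $\operatorname{Err}_t(H)$ is the squared distance to the honest average, summed over the first $t$ examples. Our rules are deterministic and their guarantees hold stream by stream, so the attacker may know the rule, the labels and the future.

**Label hierarchies.** As in Anonymous (2026), labels are the leaves of a tree of depth $L$, and a *ball* is the set of labels below a node. We encode a label or probability report by its masses on the non-root nodes. For label reports, let $\Delta_{ij}$ be the number of levels at which sources $i$ and $j$ differ, summed over the stream. Then $\|x_i^T-x_j^T\|^2=2\Delta_{ij}$, and
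$$\lambda_T(H)=\frac1{|H|}\max\Big\{-a^\top\Delta a:\ a\in\mathbb R^H,\ \|a\|=1,\ \textstyle\sum_i a_i=0\Big\}.$$
An error shared by all honest sources contributes nothing to $\lambda_T(H)$.

## 4 THE ONLINE RULE AND ITS PRICE

Complete proofs are in Appendix A.

**Plausible weightings.** Let $\mathcal W$ be the set of symmetric nonnegative $M\times M$ matrices $W$ of total mass one whose row sums $w_i=\sum_jW_{ij}$ satisfy $W_{ij}\le w_i/n$. Define
$$D_t(W)=\tfrac12\sum_{i,j}W_{ij}(x_i^t-x_j^t)(x_i^t-x_j^t)^\top,\qquad K_t(\sigma)=\{W\mathbf 1:\ W\in\mathcal W,\ D_t(W)\preceq\sigma^2I\}.$$
The sets $K_t(\sigma)$ are compact and convex. They shrink with $t$, because $D_{t-1}$ is a principal submatrix of $D_t$. Taking $W=u_Hu_H^\top$ shows that $u_H\in K_t(\sigma)$ whenever $H$ is admissible and $\lambda_t(H)\le\sigma^2$.

**The rule.** Let
$$F_t(w)=\|\hat\mu^t-m_t(w)\|^2-2(1+\kappa)\sigma^2\sum_iw_i\ln(Mw_i),$$
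where the first term is zero for $t=0$. On example $t$, choose
$$w^{(t)}\in\operatorname*{arg\,max}_{w\in K_t(\sigma)}F_{t-1}(w)\qquad\text{and output}\qquad\hat\mu_t=\sum_iw^{(t)}_ix_{i,t}.\tag{1}$$
If $K_t(\sigma)$ is empty, output the plain average.

Note the direction of the optimization. A reliability model favours the sources that agree with its past answers. Rule (1) favours the plausible weighting that its past answers have served worst.

**Theorem 1** (Online consensus). *Assume (A1) to (A3).*

*(i) On every stream, at every time $T$, rule (1) satisfies*
$$\operatorname{Err}_T(H)\le2(1+\kappa)\sigma^2\ln\frac M{|H|}\le2\kappa\sigma^2$$
*for every admissible $H$ with $\lambda_T(H)\le\sigma^2$. The maximization in (1) is a convex program. For any fixed $\zeta>0$, a polynomial-time implementation achieves $(2+\zeta)\kappa\sigma^2$.*

*(ii) A deterministic online rule that is not given $\sigma$ satisfies $\operatorname{Err}_T(H)\le196\,\kappa\,\lambda_T(H)$ on every stream, for all $T$ and all admissible $H$ at once.*

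*Proof sketch.* Every weighting in $K_t(\sigma)$ has covariance at most $(1+\kappa)\sigma^2I$. There the curvature of the entropy outweighs that of the squared error, so $F_t$ is concave. The output adds to $F_{t-1}$ a term whose value and gradient vanish at $w^{(t)}$. By concavity $w^{(t)}$ is still a maximizer, so the maximum never rises above zero. □

**Theorem 2** (The price of answering on arrival). *Assume (A1) to (A3), and let all rules know $\sigma>0$.*

*(i) Some offline rule has $\operatorname{Err}_T(H)\le\kappa\sigma^2$ on every stream, for every admissible $H$ with $\lambda_T(H)\le\sigma^2$. No rule guarantees less, even in expectation and with $d=T=1$.*

*(ii) For every $\varepsilon\in(0,\frac12)$ there are $T$ and $M_0$ with the following property. If $M\ge M_0$ and $f=\lfloor\varepsilon M\rfloor$, then for every online rule, possibly randomized, there are a stream with $d=1$ and an admissible $H$ with $\lambda_T(H)\le\sigma^2$ and*
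$$\mathbb E\operatorname{Err}_T(H)\ge(2\varepsilon-5\varepsilon^2)\,\sigma^2 .$$

For these $M$ and $T$, the ratio of the online optimum to the offline optimum lies between $(2-5\varepsilon)(1-2\varepsilon)$ and $2$. As $\varepsilon\to0$, the price of being online is therefore exactly $\sqrt2$ in Euclidean error, and rule (1) attains it.

**Stable sources.** Light tails permit smaller errors than a covariance bound does. The standard condition, and the one used by Kane et al. (2024), is the following.

**Definition 1** (Stability). For $\delta\ge\varepsilon$, vectors $x_1^\circ,\dots,x_M^\circ$ are *$(\varepsilon,\delta)$-stable about $\mu$* if every $S\subseteq[M]$ with $|S|\ge(1-\varepsilon)M$ satisfies
$$\Big\|\frac1{|S|}\sum_{i\in S}(x_i^\circ-\mu)\Big\|\le\delta,\qquad\Big\|\frac1{|S|}\sum_{i\in S}(x_i^\circ-\mu)(x_i^\circ-\mu)^\top-I\Big\|\le\frac{\delta^2}\varepsilon .$$

**Theorem 3** (No logarithmic loss under stability). *Assume (A1) to (A3) with $\varepsilon=f/M\le1/48$. There is a deterministic polynomial-time online rule, given $\delta$, with the following guarantee. If the observed histories agree outside $Z$ with vectors in $\mathbb R^{dT}$ that are $(\varepsilon,\delta)$-stable about $\mu$, then $\|\hat\mu^T-\mu\|\le C\delta$, where $C$ is an absolute constant.*

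For example, $\operatorname{poly}(dT/\varepsilon)$ samples from a sub-Gaussian law with identity covariance are stable with $\delta=O(\varepsilon\sqrt{\log(1/\varepsilon)})$ with high probability (Diakonikolas & Kane, 2023). Theorem 3 attains this error online, without assuming independence across examples.

## 5 CONSEQUENCES FOR LABEL HIERARCHIES

Both rules of Theorem 1 output a weighted average of the current reports, hence a distribution on labels. Fix $\gamma\in(0,\frac14)$, and let $A_t$ be the deepest ball with estimated mass above $\frac12+\gamma$. For $\alpha\in[\frac12,1)$, let $C_{\alpha,t}(H)$ be the deepest ball whose average mass over $H$ on example $t$ exceeds $\alpha$. Call an output *faithful* if
$$C_{1/2,\,t}(H)\subseteq A_t\subseteq C_{1/2+2\gamma,\,t}(H).$$
The first inclusion is safety. The second says that no statement with honest support above $\frac12+2\gamma$ is lost.

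**Corollary 1** (Safe and specific, with few exceptions). *Under (A1) to (A3), for every stream and every admissible $H$, the rule of Theorem 1(ii) gives at most $196\,\kappa\lambda_T(H)/\gamma^2$ unfaithful outputs among the first $T$. Rule (1) gives at most $2\kappa\sigma^2/\gamma^2$ if $\lambda_T(H)\le\sigma^2$.*

**Proposition 1** (Tightness, and the need for memory). *Take two labels under the root, and let $\kappa$ and $n$ be as in (A2).*

*(i) Let $\gamma\le f/(6n)$. For every $T$ and every offline rule, some stream of probability reports and some admissible $H$ give at least $T/2=\kappa\lambda_T(H)/(36\gamma^2)$ unfaithful outputs.*

*(ii) Let $M$ be even and $\gamma<f/(4n)$. For every rule that sees only the current example, some stream of label reports and some admissible $H$ with $\lambda_T(H)\le T/(2(n-1))$ give at least $T/2$ unfaithful outputs.*

On the streams of (ii), with $f/M$ and $\gamma$ fixed, our unfaithful fraction is $O(1/M)$. The eigenvalue is also small when sources err together only because some examples are harder than others.

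**Proposition 2** (Shared difficulty). *Fix arbitrary laws $\pi_1,\dots,\pi_T$ on reports. Let all clean reports be independent, with law $\pi_t$ on example $t$, and let the attacker choose $Z$ and its reports after seeing them. The expected unfaithful fraction for the rule of Theorem 1(ii) is at most*
$$\frac{800\,\kappa L}{\gamma^2}\Big(\frac1M+\frac1{\sqrt T}\Big).$$

For fixed $L$, $\gamma$ and $f/M<\frac12$, this tends to zero as $M$ and $T$ grow. In this model, a vanishing share of exceptions removes both the barrier at $M/3$ and the offset $f/(2M)$ in the safe backing-off threshold of Anonymous (2026).

## 6 DISCUSSION AND LIMITATIONS

**Where memory pays.** The gain is largest when honest disagreement is spread over many directions. If the honest sources form camps with consistently different answers, $\lambda_T(H)$ is proportional to $T$ however large the pool. Proposition 1(i) shows that such camps defeat even offline rules.

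**Limitations.** The corrupted set must be fixed along the stream. Faithfulness refers to the honest sources, who may be wrong. Unfaithful outputs are counted but not flagged, so an application that needs safety on every example should keep the quorum rule. Proposition 2 is informative only for large pools, and we report no experiments. The exact online constant at a fixed positive $f/M$ remains open, although Theorems 1 and 2 determine it within a factor 2.

## 7 CONCLUSION

Against a fixed corrupted minority, an aggregator can reweight its sources as examples arrive and keep a worst-case guarantee. Under a covariance bound, doing so costs at most twice the optimal squared error with hindsight, and this factor is sharp for small corrupted fractions. Under stability, with $\varepsilon\le1/48$, it costs a constant factor. In neither case does the price grow with the length of the stream.

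## REFERENCES

D. Alistarh, Z. Allen-Zhu, and J. Li. Byzantine stochastic gradient descent. In *NeurIPS*, 2018.

Anonymous. Disagreement has a depth: Fail-safe consensus over label hierarchies. Under review at ICLR 2027, 2026.

H. Chen, D. N. Sridharan, and D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. In *SODA*, 2025.

Y. Cheng, I. Diakonikolas, R. Ge, and M. Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. In *ICML*, 2020.

A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1):20–28, 1979.

A. Dhasade, S. Farhadkhani, R. Guerraoui, N. Gupta, M. Jacovella, A.-M. Kermarrec, and R. Pinot. Robust federated inference. In *ICLR*, 2026.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

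I. Diakonikolas and D. M. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

S. Goren, I. Galil, and R. El-Yaniv. Hierarchical selective classification. In *NeurIPS*, 2024.

S. Gupta, S. B. Hopkins, and E. Price. Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation. In *COLT*, 2024.

B. Hassibi, A. H. Sayed, and T. Kailath. Linear estimation in Krein spaces. II. Applications. *IEEE Transactions on Automatic Control*, 41(1):34–49, 1996.

D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. In *SODA*, 2024. arXiv:2310.15932.

S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

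K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *JMLR*, 16:559–616, 2015.

Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NeurIPS*, 2016.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

B. Zhu, J. Jiao, and J. Steinhardt. Robust estimation via generalized quasi-gradients. *Information and Inference*, 11(2):581–636, 2022.

## A PROOFS

### A.1 The online rule

**Lemma 1** (Plausible weightings). *Let $W\in\mathcal W$ and $w=W\mathbf 1$.*

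*(a) We have $w_i\le1/n$ for all $i$. The matrix $P_{ij}=W_{ij}/w_i$ on the support of $w$ is self-adjoint on $L^2(w)$, and its eigenvalues on the orthogonal complement of the constants are at most $f/n$.*

*(b) $\operatorname{Cov}_t(w)\preceq(1+\kappa)D_t(W)$.*

*(c) If $w\in K_t(\sigma)$, and $h$ has sum zero and is supported on the support of $w$, then*
$$\Big\|\sum_ih_ix_i^t\Big\|^2\le(1+\kappa)\sigma^2\sum_i\frac{h_i^2}{w_i}.$$

*(d) If $w,w'\in K_t(\sigma)$, then $\|m_t(w)-m_t(w')\|\le2\sqrt\kappa\,\sigma$.*

*Proof.* Two probability vectors $p,p'$ on $[M]$ with entries at most $1/n$ satisfy
$$\tfrac12\|p-p'\|_1=\sum_j\max(p_j,p'_j)-1\le\frac Mn-1=\frac fn.\tag{2}$$

(a) Symmetry of $W$ gives self-adjointness, and also $w_i=\sum_jW_{ji}\le\sum_jw_j/n=1/n$. Suppose $Pg=\theta g$ with $g$ nonconstant, and let $i,i'$ maximize and minimize $g$. Applying (2) to rows $i$ and $i'$ gives
$$\theta(g_i-g_{i'})=\sum_j(P_{ij}-P_{i'j})g_j\le\frac fn(g_i-g_{i'}).$$

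(b) By (a), $\frac12\sum_{i,j}W_{ij}(g_i-g_j)^2=\langle g,(I-P)g\rangle_w\ge(1-f/n)\operatorname{Var}_w(g)$. Apply this to $g_i=\langle v,x_i^t\rangle$.

(c) For a unit vector $v$, Cauchy–Schwarz bounds $\big(\sum_ih_i\langle v,x_i^t-m_t(w)\rangle\big)^2$ by $\big(\sum_ih_i^2/w_i\big)\,v^\top\operatorname{Cov}_t(w)v$. Now use (b).

(d) Apply (c) with $h=w-w'$ at the midpoint $\bar w\in K_t(\sigma)$. Since $|h_i|\le2\bar w_i$, (2) gives $\sum_ih_i^2/\bar w_i\le2\|h\|_1\le4f/n$. □

**Proof of Theorem 1(i).** Write $K_t=K_t(\sigma)$. For $t\le T$ this set contains $u_H$, so it is nonempty.

*Concavity.* Take a segment in $K_t$ with direction $h$. At an interior point $w$ of the segment, $w_i>0$ whenever $h_i\ne0$. The second derivative of $F_t$ there is
$$2\Big\|\sum_ih_ix_i^t\Big\|^2-2(1+\kappa)\sigma^2\sum_i\frac{h_i^2}{w_i},$$
which is at most zero by Lemma 1(c). Since $F_t$ is continuous, it is concave on $K_t$. Likewise $F_{t-1}$ is concave on $K_{t-1}\supseteq K_t$, so (1) is a convex program.

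*The maximum does not increase.* We have $F_t=F_{t-1}+q$, where $q(w)=\|\sum_i(w_i-w_i^{(t)})x_{i,t}\|^2$. By Lemma 1(d), $q\le4\kappa\sigma^2$ on $K_t$. Suppose that $w^{(t)}$ is optimal in (1) up to an additive $\eta\ge0$. For $w\in K_t$ and $s\in(0,1]$, put $w_s=(1-s)w^{(t)}+sw$. Then
$$(1-s)F_t(w^{(t)})+sF_t(w)\le F_t(w_s)=F_{t-1}(w_s)+s^2q(w)\le F_{t-1}(w^{(t)})+\eta+4\kappa\sigma^2s^2 .$$
Since $F_t(w^{(t)})=F_{t-1}(w^{(t)})$, this rearranges to
$$F_t(w)\le F_{t-1}(w^{(t)})+\eta/s+4\kappa\sigma^2s.\tag{3}$$
Take $\eta=0$ and let $s\to0$. As $F_0\le0$ and the sets $K_t$ shrink, induction gives $F_t\le0$ on $K_t$. Evaluating at $u_H$ proves the first inequality of the theorem.

Every $w\in K_t$ has entries at most $1/n$, so $\sum_iw_i\ln(Mw_i)\le\ln(M/n)\le f/n$. This proves the second inequality and, more generally,
$$\|\hat\mu^t-m_t(w)\|^2\le2\kappa\sigma^2\qquad\text{for all }w\in K_t(\sigma).\tag{4}$$

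*Finite precision.* Take $s=\zeta'/(10t^2)$ and $\eta=\kappa\sigma^2s^2$ in (3). The total increase over all $t$ is at most $\zeta'\kappa\sigma^2$. Also replace $\sigma^2$ by $(1+\zeta')\sigma^2$. The constant matrix lies in the relative interior of $\mathcal W$. Mixing a little of it into $u_Hu_H^\top$ shows that the feasible set then contains a relative ball whose radius is at least inverse exponential in the input size. The ellipsoid method therefore finds a feasible $\eta$-maximizer in polynomial time. Choose $\zeta'$ small in terms of $\zeta$. If $\sigma=0$, at least $n$ histories coincide and it suffices to copy them. □

**Proof of Theorem 1(ii).** Let $s_t=\min\{\sigma\ge0:K_t(\sigma)\ne\emptyset\}$, computed on the whole history. It is nondecreasing, and $s_t^2\le\lambda_t(H)$ for every admissible $H$.

Keep a guess $\sigma$, initially zero. Whenever $s_t>\sigma$, set $\sigma=2s_t$ and begin a new epoch. Within an epoch, run (1) on the examples of that epoch alone. We claim that, for the current guess,
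$$\|\hat\mu^t-m_t(w)\|\le5\sqrt\kappa\,\sigma\qquad\text{for all }w\in K_t(\sigma).$$

Such a $w$ is also feasible for the current epoch alone, so by (4) that epoch contributes squared error at most $2\kappa\sigma^2$. Suppose a previous epoch ended at time $t'$ with guess $\sigma'<\sigma/2$, and pick $w'\in K_{t'}(\sigma')$. Both $w$ and $w'$ lie in $K_{t'}(\sigma)$. By induction and Lemma 1(d),
$$\|\hat\mu^{t'}-m_{t'}(w)\|\le5\sqrt\kappa\,\sigma'+2\sqrt\kappa\,\sigma\le4.5\sqrt\kappa\,\sigma .$$
The claim follows from $4.5^2+2\le25$.

Finally, let $\lambda=\lambda_T(H)$. The last guess satisfies $\sigma\le2\sqrt\lambda$, so $K_T(2\sqrt\lambda)$ contains both $u_H$ and the nonempty set $K_T(\sigma)$. The claim and Lemma 1(d) give $\|\hat\mu^T-m_T(u_H)\|\le(10+4)\sqrt{\kappa\lambda}$. □

### A.2 The price of answering on arrival

**Proof of Theorem 2(i).** Consider the points $m_T(u_H)$ for admissible $H$ with $\lambda_T(H)\le\sigma^2$, and output the centre of their smallest enclosing ball. This centre is a convex combination of points on the boundary. So, for some law on these sets $H$, the squared radius equals $\mathbb E\|m_T(u_H)-m_T(w)\|^2$, where $w=\mathbb Eu_H$.

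Put $W=\mathbb E[u_Hu_H^\top]\in\mathcal W$. It is positive semidefinite, and $D_T(W)\preceq\sigma^2I$. Let $g_j$ be an orthonormal eigenbasis of $P$ on the complement of the constants, with eigenvalues $\theta_j$. By Lemma 1(a),
$$0\le\theta_j\le f/n,\qquad\text{and also}\qquad\sum_j\theta_j=\operatorname{tr}P-1\le\frac Mn-1=\frac fn .$$
Expand $x_i^T-m_T(w)=\sum_jg_j(i)a_j$ with vectors $a_j$. Then $D_T(W)=\sum_j(1-\theta_j)a_ja_j^\top$, so $\|a_j\|^2\le(1+\kappa)\sigma^2$. The squared radius is
$$\sum_{i,i'}W_{ii'}\big\langle x_i^T-m_T(w),\,x_{i'}^T-m_T(w)\big\rangle=\sum_j\theta_j\|a_j\|^2\le\kappa\sigma^2 .$$

For the lower bound, let $f$ sources report $a$, let $f$ report $-a$, and let the rest report $0$. Deleting either outer group leaves mean $\pm af/n$ and variance $a^2f(M-2f)/n^2$. Choose $a$ to make this variance $\sigma^2$. The two means are then $\pm\sqrt\kappa\,\sigma$, and every output has average squared distance at least $\kappa\sigma^2$ from them. □

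**Proof of Theorem 2(ii).** The function
$$\psi(e)=\frac{e(2-e)}{1+2e(1-e)}$$
is continuous and satisfies $\psi(e)\ge e(2-e)(1-2e)>2e-5e^2$ on $(0,\frac12)$. Fix a rational $e\in(0,\varepsilon)$ with $\psi(e)>2\varepsilon-5\varepsilon^2$. Put
$$\rho=1-e,\qquad p=\frac\rho{1+\rho},\qquad q=\frac1{1+\rho}.$$
Let $N<R$ be integers to be chosen, and let $T=R+N$. We construct streams for one value of $\sigma$; rescaling gives the others.

*The streams.* A source has a *type*, consisting of the following independent parts:

- a start time $S$, uniform on $\{1,\dots,R\}$;
- uniform signs $\xi_1,\dots,\xi_T$;
- coins $\chi_1,\dots,\chi_T$, each equal to one with probability $2p$.

These probabilities are rational, so some finite pool has exactly this distribution of types. We first work with such a pool.

Draw hidden independent uniform signs $b_1,\dots,b_T$. A source becomes active at time $S$ with a counter equal to one. At each active time $t$ it reports $\xi_t$. Its counter then decreases by one if $\xi_t=b_t$ and $\chi_t=1$, and increases by one otherwise. The source stops when its counter reaches zero or after $N$ steps. Inactive sources report zero. Let $H$ be the set of sources whose counter reaches zero.

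For fixed $b$, the products $\xi_tb_t$ of a random source are independent uniform signs. So their joint law with $S$ and the counter does not depend on $b$. In particular, the mean over $H$ on example $t$ is $b_t\bar m_t$, where $\bar m_t$ does not depend on $b$. The reports up to time $t$ depend only on $b_1,\dots,b_{t-1}$. Hence every online rule satisfies
$$\mathbb E\operatorname{Err}_T(H)\ge\sum_t\bar m_t^2,\tag{5}$$
where the expectation is over $b$ and the rule.

*The honest walk.* Ignore the cap $N$ for now, extending the signs and coins indefinitely. The counter decreases with probability $p<\frac12$, so it reaches zero with probability $p/q=\rho$. Conditioned on this event, a path with $k$ increases has probability $q^kp^{k+1}/\rho=p^kq^{k+1}$. The conditioned walk therefore decreases with probability $q$, and its duration $\tau$ has mean
$$\mathbb E\tau=\frac1{q-p}=\frac{2-e}e.$$
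From here on, $\mathbb E$ and $\Pr$ refer to this conditioned law.

Let $\alpha_s$ be the product $\xi_tb_t$ at the $s$-th step, with $\alpha_s=0$ for $s>\tau$. Given the path, these signs are independent. They equal one on decreases, and have mean $\big((\frac12-p)-\frac12\big)/q=-\rho$ on increases. So, given the past and that the walk has not stopped, the next sign has mean $q-p\rho=e$. Consequently
$$\mathbb E\sum_s\alpha_s=e\,\mathbb E\tau=2-e.\tag{6}$$

*The correlations nearly cancel.* Let $\Gamma_h=\sum_{s\ge1}\mathbb E[\alpha_s\alpha_{s+h}]$, so that $\Gamma_0=\mathbb E\tau$. Let $J_s$ be the counter after step $s$. For $h\ge1$, let $G_h(j)$ be the probability that the conditioned walk started at $j$ makes at least $h$ steps, so $G_h(0)=0$. By the Markov property,
$$\Gamma_h=e\sum_{s\ge1}\mathbb E[\alpha_sG_h(J_s)]\qquad(h\ge1).$$

Let $V_j$ be the expected number of steps taken from $j\ge1$. Exactly one step goes from $1$ to $0$, and every other edge is crossed equally often in both directions. Thus $qV_1=1$ and $qV_{j+1}=pV_j$, giving $V_j=\rho^{j-1}/q$. The expected number of decreases landing at $j$ is therefore $\rho^j$. The expected number of increases landing at $j$ is $\rho^{j-1}$ for $j\ge2$, and zero for $j=1$.

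In the sum above, the coefficient of $G_h(j)$ is thus $\rho^j-\rho\cdot\rho^{j-1}=0$ for $j\ge2$, and $\rho$ for $j=1$. We conclude that
$$\Gamma_h=e\rho\Pr[\tau\ge h]\quad(h\ge1),\qquad\Gamma_0+2\sum_{h\ge1}|\Gamma_h|=(1+2e\rho)\,\mathbb E\tau.\tag{7}$$

*Covariance.* Restore the cap, and let $P_N=\Pr[\tau\le N]$. Then $|H|/M=\rho P_N$, and a random member of $H$ follows the law above conditioned on $\tau\le N$. Take $v\in\mathbb R^T$, extended by zeros. Extending the sum over start times to all integers only adds squares, so
$$\frac1{|H|}\sum_{i\in H}\Big(\sum_tv_tb_tx_{i,t}\Big)^2\le\frac1{RP_N}\sum_{S\in\mathbb Z}\mathbb E\Big(\sum_sv_{S+s-1}\alpha_s\Big)^2=\frac1{RP_N}\sum_{t,t'}\Gamma_{|t-t'|}v_tv_{t'} .$$
By (7), for every $b$,
$$\lambda_T(H)\le\sigma^2:=\frac{(1+2e\rho)\,\mathbb E\tau}{RP_N}.$$

*Error.* For $N\le t\le R$, averaging over the start time gives $\bar m_t=R^{-1}\,\mathbb E[\sum_s\alpha_s\mid\tau\le N]$. Therefore
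$$\frac{\sum_t\bar m_t^2}{\sigma^2}\ge\frac{R-N}R\cdot\frac{P_N\,\big(\mathbb E[\sum_s\alpha_s\mid\tau\le N]\big)^2}{(1+2e\rho)\,\mathbb E\tau}.$$
Let $R\to\infty$ and then $N\to\infty$. By (6) and dominated convergence, the right side tends to $\psi(e)$. Also $1-\rho P_N\to e<\varepsilon$. Fix $N$ and $R$ so that the right side exceeds $2\varepsilon-5\varepsilon^2$ and $1-\rho P_N<\varepsilon$.

For general large $M$, take as many copies of the pool as fit. Put the boundedly many remaining sources in $Z$, reporting zero. Then $|Z|\le\varepsilon M$, so $H$ is admissible. By (5), some value of $b$ gives the required stream. □

### A.3 Stable sources

The main step converts a shrinking sequence of trusted sets into one consistent sequence of answers. Its potential need not be concave, but it is concave enough along the sparse directions that matter.

**Lemma 2** (Tracking). *Let an integer $1\le k\le M/12$ and a number $a>0$ be given. Let sets $S_1\supseteq S_2\supseteq\cdots$ with $|S_t|\ge M-k$ be revealed with the examples. Suppose that an unknown $\mu$ satisfies, for every $t$ and every $A\subseteq S_t$ with $|A|\le k$,*
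$$\sum_{i\in A}(x_i^t-\mu^t)(x_i^t-\mu^t)^\top\preceq ka^2I,\qquad\Big\|\sum_{i\in S_t}(x_i^t-\mu^t)\Big\|\le ka.\tag{8}$$
*Then a deterministic polynomial-time online rule has $\|\hat\mu^t-\mu^t\|\le9ka/(M-k)$ for all $t$.*

*Proof.* Rescale so that $4ka^2=1$. Define
$$\Omega_t=\Big\{z\in[0,1]^M:\ z_i=1\text{ for }i\notin S_t,\ \sum_iz_i\le k\Big\},$$
$$r_t(z)=\sum_i(1-z_i)(x_i^t-\hat\mu^t),\qquad\Phi_t(z)=\|r_t(z)\|^2-4\|z\|^2-10\sum_iz_i,$$
with $r_0=0$ and $S_0=[M]$. The sets $\Omega_t$ shrink. Let $\eta_t=1/(6t^2)$. On example $t$, find $\bar z\in\Omega_t$ with
$$\langle\nabla\Phi_{t-1}(\bar z),z-\bar z\rangle\le\eta_t\qquad\text{for all }z\in\Omega_t,\tag{9}$$
and output the average of the current reports with weights proportional to $1-\bar z_i$.

We prove the error bound by induction, together with the invariant $\Phi_t\le3\sum_{s\le t}\eta_s$ on $\Omega_t$. Both hold at $t=0$. The invariant implies $\Phi_t\le1$, and hence $\|r_t\|^2\le1+14k\le15k$, on $\Omega_t$.

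*A crude bound.* The restriction of any $z\in\Omega_t$ to $S_t$ is a convex combination of indicators of sets of size at most $k$. So (8) and Cauchy–Schwarz give $\|\hat\mu_t-\mu_t\|\le2ka/(M-k)$. By induction, $\|\hat\mu^t-\mu^t\|\le11ka/(M-k)\le a$. The residuals $y_i=x_i^t-\hat\mu^t$ therefore satisfy
$$\sum_{i\in A}y_iy_i^\top\preceq4ka^2I=I\qquad(A\subseteq S_t,\ |A|\le k).\tag{10}$$
The last block of $r_t(\bar z)$ is zero by the choice of output. So the last block of $r_t(z)$ is $\sum_{i\in S_t}(\bar z_i-z_i)y_{i,t}$, which has norm at most $2\sqrt k$ by (10). Hence $\|r_t(z)\|^2\le19k$ on $\Omega_t$.

*Sparsity.* For $z\in\Omega_t$, let $J(z)=\{i\in S_t:\langle y_i,r_t(z)\rangle^2>19\}$. By (10), $|J(z)|<k$. For $i\in S_t\setminus J(z)$,
$$\partial_i\Phi_t(z)=-2\langle y_i,r_t(z)\rangle-8z_i-10\le2\sqrt{19}-10<-1 .$$
Lowering coordinates in $S_t$ preserves feasibility. So a global maximizer $z^*$ of $\Phi_t$ on $\Omega_t$ vanishes on $S_t\setminus J(z^*)$.

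At $\bar z$, the functions $\Phi_t$ and $\Phi_{t-1}$ have the same value and gradient, so (9) holds for $\Phi_t$ too. Apply it to the point obtained by zeroing $\bar z$ on $S_t\setminus J(\bar z)$. This shows that $\bar z$ has total mass at most $\eta_t$ there.

*The invariant.* Write $h=z^*-\bar z=h'+h''$, where $h'$ is the restriction of $h$ to $J(z^*)\cup J(\bar z)$. Both parts are supported in $S_t$. The part $h'$ has fewer than $2k$ nonzero entries, and $\|h''\|_1\le\eta_t$. By (10),
$$\Big\|\sum_ih_iy_i\Big\|^2\le2\Big\|\sum_ih'_iy_i\Big\|^2+2\Big\|\sum_ih''_iy_i\Big\|^2\le4\|h\|^2+2\eta_t^2 .$$
Expanding the quadratic $\Phi_t$ about $\bar z$ gives
$$\Phi_t(z^*)=\Phi_t(\bar z)+\langle\nabla\Phi_t(\bar z),h\rangle+\Big\|\sum_ih_iy_i\Big\|^2-4\|h\|^2\le\Phi_{t-1}(\bar z)+3\eta_t,$$
which proves the invariant.

*The error.* Take $z$ to be the indicator of the complement of $S_t$. Then $\|\sum_{i\in S_t}y_i\|\le\sqrt{15k}\le8ka$, because $\sqrt k=2ka$. With (8), this gives $|S_t|\,\|\hat\mu^t-\mu^t\|\le9ka$.

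*Running time.* Checking (9) is a linear program. If $z$ violates it, move $\bar z$ a fraction $s=\eta_t/(16k)$ of the way to $z$. As $\|z-\bar z\|^2\le2k$, this raises $\Phi_{t-1}$ by at least $s\eta_t-8ks^2=\eta_t^2/(32k)$. Since $-14k\le\Phi_{t-1}\le1$ on $\Omega_t$, after $O(k^2t^4)$ moves (9) holds. □

**Proof of Theorem 3.** We run three online procedures in sequence on each example: Theorem 1 supplies a centre, a filter supplies the sets $S_t$, and Lemma 2 supplies the answer.

Let $H=[M]\setminus Z$, $a_0=\delta/\varepsilon\ge1$ and $X_i=x_i^\circ-\mu$. Apply stability to $[M]$ and to the complement of a set $A$ with $|A|\le f$. This gives
$$\Big\|\sum_iX_i\Big\|\le fa_0,\qquad\Big\|\sum_iX_iX_i^\top-MI\Big\|\le fa_0^2,\qquad\sum_{i\in A}X_iX_i^\top\preceq3fa_0^2I.\tag{11}$$
These bounds pass to prefixes. We suppress the superscript $t$.

*A centre.* By (11), $\lambda_T(H)\le\sigma^2:=(M+fa_0^2)/n$. Run the polynomial-time rule of Theorem 1(i) with this $\sigma$, and call its output $\nu$. The honest mean is within $\delta$ of $\mu$, so
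$$\|\nu-\mu\|^2=O(\kappa\sigma^2+\delta^2)=O(\varepsilon a_0^2).$$
Put $Y_i^\circ=x_i^\circ-\nu$. Recentring changes the full second-moment sum by at most $2fa_0\|\nu-\mu\|+M\|\nu-\mu\|^2=O(fa_0^2)$. Hence, for $a_1=C_1a_0$ with an absolute constant $C_1\ge2$,
$$\|\nu-\mu\|\le a_1,\qquad\Big\|\sum_iY_i^\circ Y_i^{\circ\top}-MI\Big\|\le fa_1^2,\qquad\sum_{i\in A}Y_i^\circ Y_i^{\circ\top}\preceq fa_1^2I\quad(|A|\le f).\tag{12}$$

*A filter.* Let $Y_i=x_i-\nu$. Keep weights $\omega_i$, initially one and never reset. On each example, repeat the following while $\|\sum_i\omega_iY_iY_i^\top\|>M+3fa_1^2$:

1. Take a top unit eigenvector $v$ and set $g_i=\langle Y_i,v\rangle^2$.
2. Let $A$ consist of the $f$ indices with the largest $\omega_ig_i$.
3. For $i\in A$, multiply $\omega_i$ by $1-g_i/g_{\max}$, where $g_{\max}=\max\{g_j:j\in A,\ \omega_j>0\}$.

By (12), $\sum_{i\in H}\omega_ig_i\le M+fa_1^2$. So $\sum_{i\in A}\omega_ig_i\ge\sum_{i\in Z}\omega_ig_i>2fa_1^2$, whereas $A\cap H$ contributes at most $fa_1^2$. Each update therefore removes more weight from $Z$ than from $H$. In total, each of the two sets loses weight at most $f$. Each update also zeroes a weight, so there are at most $M$ updates.

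Let $S_t=\{i:\omega_i\ge\frac12\}$ after example $t$, and let $k=4f\le M/12$. These sets shrink, and $|S_t|\ge M-k$.

*Verifying (8).* Let $A\subseteq S_t$ with $|A|\le k$. The vector with entries $1-\omega_i\mathbf 1[i\in H\setminus A]$ lies in $[0,1]^M$ and has sum at most $6f$. It is thus a convex combination of indicators of sets of size at most $6f$, and (12) gives
$$\sum_{i\in H\setminus A}\omega_iY_iY_i^\top\succeq(M-7fa_1^2)I .$$
Subtracting this from the stopping condition and using $\omega_i\ge\frac12$ on $A$, we get $\sum_{i\in A}Y_iY_i^\top\preceq20fa_1^2I=5ka_1^2I$. Since $\|\nu-\mu\|\le a_1$ and $\sqrt5+1\le4$, the first part of (8) holds with $a=4a_1$.

For the second part, write
$$\sum_{i\in S_t}(x_i-\mu)=\sum_iX_i-\sum_{i\notin S_t\cap H}X_i+\sum_{i\in S_t\cap Z}(x_i-\mu).$$
The middle sum has at most $5f$ terms. By (11), the first part of (8) and Cauchy–Schwarz, the norm is at most $fa_0+5\sqrt3fa_0+2fa$. This is at most $ka$, because $a\ge8a_0$.

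Lemma 2 now gives error at most $9ka/(M-k)=O(\varepsilon a_0)=O(\delta)$. □

### A.4 Label hierarchies

**Proof of Corollary 1.** Under any distribution on labels, the balls with mass above $\frac12$ form a chain. Suppose that on example $t$ every estimated ball mass is within $\gamma$ of its honest average. Then $A_t$ has honest mass above $\frac12$, so it contains $C_{1/2,t}(H)$. Also $C_{1/2+2\gamma,t}(H)$ has estimated mass above $\frac12+\gamma$, so it contains $A_t$. Each unfaithful output therefore contributes more than $\gamma^2$ to $\operatorname{Err}_T(H)$. Apply Theorem 1. □

**Proof of Proposition 1.** (i) Let $c=3\gamma n/f\le\frac12$. On every example, let one fixed group of $f$ sources give the first label mass $\frac12+c$, let another give it $\frac12-c$, and let the rest give it $\frac12$. Deleting either group leaves an admissible set with mean mass $\frac12\pm3\gamma$. Counting both coordinates of the encoding, each set has $\lambda_T=18T\gamma^2/\kappa$. Faithfulness requires different leaves for the two sets, so for one of them at least $T/2$ outputs are unfaithful.

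(ii) For each $Z$ of size $f$, form the stream that lists once every profile in which each label has $M/2$ reports and $Z$ is unanimous. The label not reported by $Z$ has honest share $\frac12+f/(2n)>\frac12+2\gamma$, so it is the only faithful output. Over all $Z$, each balanced profile occurs equally often with each required output. A memoryless rule therefore fails on at least half of one of these streams.

That stream is invariant, up to order, under permutations of $H=[M]\setminus Z$. So its honest covariance has $n-1$ equal nonzero eigenvalues. Its trace is at most $T/2$, which gives the bound on $\lambda_T(H)$. □

**Proof of Proposition 2.** Let $G$ be the Gram matrix of the $M$ clean histories, each centred at their common expectation. For every choice of $Z$, $\lambda_T(H)\le\|G\|/n$.

At each level a report is a probability vector. Hence $G_{ii}\le2LT$, and the covariance $\Sigma_t$ of a clean report has trace at most $L$. For $i\ne j$, independence gives $\mathbb EG_{ij}^2=\sum_t\operatorname{tr}(\Sigma_t^2)\le TL^2$. Bounding the off-diagonal part by its Frobenius norm yields $\mathbb E\|G\|\le2LT+ML\sqrt T$. Since $n>M/2$,
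$$\mathbb E\lambda_T(H)\le4LT/M+2L\sqrt T,$$
and Corollary 1 completes the proof. □
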